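\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Consistency of the Dirichlet Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Dirichlet classifier labels the nodes of a graph by diffusing heat from a few labeled nodes and comparing the equilibrium temperatures to their mean. De Lara and Bonald proved its consistency on a block model by solving for the equilibrium. We give a proof in which nothing is solved: it is enough to look at the direction of the heat flow at the coldest or the hottest node of a block. The argument takes a few lines, covers all block sizes and numbers of seeds, and extends to non-uniform weights within the blocks.
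\end{abstract}

\section{Introduction}

Heat flows from hot to cold. A point that is colder than its surroundings warms up, and so cannot be at equilibrium unless its temperature is imposed. This is the \emph{maximum principle}, which holds on graphs as it does in continuous media \citep{doyle}.

On graphs, heat diffusion is a classical tool for learning \citep{kondor}. \citet{zhu} use it to extend to all nodes the labels given for some of them, the \emph{seeds}: each label is scored by the equilibrium reached when its seeds are kept hot and the other seeds cold. These scores are biased. \citet{calder} observe that subtracting a degree-weighted average of the seed labels removes much of the bias when seeds are scarce. \citet{delara} subtract the mean temperature of the graph, and prove that the resulting \emph{Dirichlet classifier} makes no error on a block model. Their proof, which reappears in \citep{bonald} and is the only one we know of, reduces the equilibrium to a linear system with one unknown per block and solves it.

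In this paper, we prove the same theorem without this computation. Neither ingredient is new in itself. Looking at an extremal node is the textbook proof of the maximum principle, and splitting the intra-block weight $p$ as $q+(p-q)$ is implicit in the algebra of \citet{delara}. Our contribution is to apply the first to a single block, which the second makes possible.

Sections \ref{sec:dir} and \ref{sec:algo} recall the Dirichlet problem and the classifier. The proof is in section \ref{sec:model}, and section \ref{sec:conc} gives some closing comments. No outside result is used.

\section{Dirichlet problem on graphs}
\label{sec:dir}

Take a graph on the nodes $1,\ldots,n$, with symmetric weights $A_{ij}\ge 0$, and a set $S$ of seeds. The Dirichlet problem asks for a vector of temperatures $T$ that takes prescribed values on $S$ and is \emph{harmonic} elsewhere, meaning that the net heat flow into each non-seed node is zero:
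\begin{equation}\label{eq:laplace}
\forall i\notin S,\quad \sum_{j=1}^n A_{ij}(T_j-T_i)=0.
\end{equation}
The term $j=i$ vanishes, so self-loops play no role. We write $\bar T=\frac1n\sum_{j=1}^n T_j$ for the mean temperature of all nodes, seeds included.

\section{Node classification algorithm}
\label{sec:algo}

Each seed carries a label in $\{1,\ldots,K\}$. For each label $l$, let $T^{(l)}$ solve the Dirichlet problem in which the seeds of label $l$ have temperature 1 and all other seeds have temperature 0. The Dirichlet classifier \citep[Algorithm 1]{delara} gives each node $i\notin S$ the label
$$
x_i=\argmax_{l=1,\ldots,K}\ \Delta^{(l)}_i,\qquad\text{where}\quad \Delta^{(l)}_i=T^{(l)}_i-\bar T^{(l)}.
$$
There is nothing to decide if $K=1$, so we assume that $K\ge2$.

\section{Analysis}
\label{sec:model}

In this section, we recall the block model, write the heat balance of a node, and deduce the theorem.

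\subsection{Block model}

The nodes are partitioned into blocks $B_1,\ldots,B_K$. Block $B_k$ has $n_k$ nodes, of which $s_k\ge 1$ are seeds, all with label $k$. The weight $A_{ij}$ is $p>0$ if $i$ and $j$ are in the same block, and $q\ge0$ otherwise.

\subsection{Dirichlet problem}

A node is linked with weight $q$ to every node of the graph, and with an additional weight $p-q$ to every node of its own block. For a non-seed node $i$ of a block $B$, equation \eqref{eq:laplace} therefore reads
\begin{equation}\label{eq:balance}
nq\,(\bar T-T_i)+(p-q)\sum_{j\in B}(T_j-T_i)=0.
\end{equation}
In words, the node exchanges heat with its own block and with a bath at temperature $\bar T$. We also need the following standard fact, proved in the appendix.

\begin{lemma}\label{lem:mean}
For each label, the Dirichlet problem has a unique solution $T$, and $0<\bar T<1$.
\end{lemma}

\subsection{Classification}

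We can now prove the consistency theorem of \citet{delara}.

\begin{theorem}\label{thm:main}
Let $p>q$. Whatever the block sizes $n_1,\ldots,n_K$ and the numbers of seeds $s_1,\ldots,s_K$, every non-seed node $i$ of $B_k$ gets the label $x_i=k$, for all $k=1,\ldots,K$.
\end{theorem}

\begin{proof}
Fix a label $l$ and let $T=T^{(l)}$. Suppose that a coldest node $i$ of $B_l$ has $T_i\le\bar T$. As $\bar T<1$, this node is strictly colder than the seeds of $B_l$, so it is not a seed and \eqref{eq:balance} applies. But the first term of \eqref{eq:balance} is non-negative and the second is positive, a contradiction. Hence $T>\bar T$ on $B_l$. In any other block the seeds are at $0<\bar T$, and the same argument at a hottest node, with all signs reversed, gives $T<\bar T$.

Thus, for $i\in B_k$, the score $\Delta^{(l)}_i$ is positive if $l=k$ and negative otherwise, so $x_i=k$.
\end{proof}

For comparison, the earlier proof takes the non-seed nodes of each block to share one temperature, and writes the resulting $K$ equations. It then rearranges them through an auxiliary sum, expresses that sum in terms of $\bar T$, and solves for each deviation from $\bar T$. Only then does it read off the signs, using the same fact $0<\bar T<1$. Here the signs are read directly from \eqref{eq:balance}. No symmetry between nodes is invoked, no temperature is computed, and the numbers $n_k$ and $s_k$ never enter.

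The condition $s_k\ge1$, left implicit in the original statement, cannot be dropped. If $q>0$ and a block has no seed, then \eqref{eq:balance} at its coldest and hottest nodes gives $T=\bar T$ on the whole block, so all labels tie.

Centering cannot be dropped either, as \citet{delara} show from their formulas. For a direct example with any $p>q>0$, take $K=2$, $n_1=2$, $s_1=1$ and $n_2=s_2>p/q$. The only non-seed node lies in $B_1$. Its temperature is $p/(p+s_2q)$ for label 1, which is less than its temperature $s_2q/(p+s_2q)$ for label 2.

\subsection{Extensions}

The proof uses only the sign of $p-q$. Keep the weight $q$ between blocks, but allow arbitrary weights $A_{ij}\ge q$ within blocks, provided that each non-seed node has an edge of weight greater than $q$ to some seed of its block. Then \eqref{eq:balance} becomes
$$
nq\,(\bar T-T_i)+\sum_{j\in B}(A_{ij}-q)(T_j-T_i)=0,
$$
and the proofs of Lemma \ref{lem:mean} and Theorem \ref{thm:main} apply unchanged. In this setting the non-seed nodes of a block generally have different temperatures, so the reduction to $K$ unknowns is no longer available.

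\section{Conclusion}
\label{sec:conc}

We have shown that the consistency of the Dirichlet classifier on the block model is an instance of the maximum principle. The rest of the graph acts on each block through a bath at the mean temperature, so the block settles on the same side of that mean as its seeds. This is why the mean is the right threshold. The argument does not yield the values of the temperatures, for which we refer to \citet{delara}. Like theirs, it concerns deterministic weights and leaves aside the stochastic block model.

\begin{thebibliography}{9}

\bibitem[Bonald and De~Lara(2023)]{bonald}
T.~Bonald and N.~De~Lara.
\newblock A consistent diffusion-based algorithm for semi-supervised graph learning.
\newblock arXiv:2311.07627, 2023.

\bibitem[Calder et~al.(2020)]{calder}
J.~Calder, B.~Cook, M.~Thorpe and D.~Slep\v{c}ev.
\newblock Poisson learning: Graph based semi-supervised learning at very low label rates.
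\newblock In \emph{ICML}, 2020. arXiv:2006.11184.

\bibitem[de~Lara and Bonald(2020)]{delara}
N.~de~Lara and T.~Bonald.
\newblock A consistent diffusion-based algorithm for semi-supervised classification on graphs.
\newblock arXiv:2008.11944, 2020.

\bibitem[Doyle and Snell(1984)]{doyle}
P.~G. Doyle and J.~L. Snell.
\newblock \emph{Random Walks and Electric Networks}.
\newblock Mathematical Association of America, 1984.

\bibitem[Kondor and Lafferty(2002)]{kondor}
R.~I. Kondor and J.~Lafferty.
\newblock Diffusion kernels on graphs and other discrete input spaces.
\newblock In \emph{ICML}, 2002.

\bibitem[Zhu et~al.(2003)]{zhu}
X.~Zhu, Z.~Ghahramani and J.~Lafferty.
\newblock Semi-supervised learning using Gaussian fields and harmonic functions.
\newblock In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section*{Appendix: Proof of Lemma \ref{lem:mean}}

\begin{proof}
Let $T$ satisfy \eqref{eq:laplace}. If a hottest node of the graph is not a seed, the terms of \eqref{eq:laplace} at this node are all non-positive, hence all zero. Being adjacent to a seed, it has the temperature of that seed. So the maximum of $T$ is attained at a seed, and likewise the minimum.

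In particular, zero seed temperatures force $T=0$, so the square linear system \eqref{eq:laplace} has a unique solution for any seed temperatures. For the problem of a label, we get $0\le T\le1$ with both bounds attained, whence $0<\bar T<1$.
\end{proof}

\end{document}
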